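\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Algorithm}{Algorithm}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\sign}{sign}

\title{\bf A short proof of finite termination of the generalized Newton method for absolute value equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract:} Tang, Zheng, Chen, Yu and Han proved that, under either of two $M$-matrix assumptions, the generalized Newton method (GNM) solves the absolute value equation (AVE) in at most $2n+2$ iterations. Guo lowered the bound to $n+2$. We give a proof that rests on one inequality and needs neither a stopping criterion nor a count of sign patterns. It shows that, from the second iterate on, each of the $n$ scalar equations is violated at most once. A few more lines give the bound $n+1$, which is attained for every $n$ under both assumptions.
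\end{quote}

\section{Introduction}

Given $A\in\mathbb{R}^{n\times n}$ and $b\in\mathbb{R}^n$, the absolute value equation (AVE) asks for a vector $x$ with
\begin{equation}\label{eq:ave}
Ax-|x|=b,
\end{equation}
where $|x|$ is taken entrywise. The problem is closely tied to linear complementarity \cite{MM} and is NP-hard in general \cite{M07}, so it is natural to look for classes of matrices on which a simple method is provably fast.

One such method is the generalized Newton method (GNM) of Mangasarian \cite{M09}. Adapting the analysis of piecewise linear systems by Brugnano and Casulli \cite{BC}, Tang, Zheng, Chen, Yu and Han \cite[Theorem~3.1]{T} showed that GNM reaches an exact solution within $2n+2$ iterations under either of two $M$-matrix assumptions, one with $A-I$ nonsingular and one with $A-I$ singular. Guo \cite[Theorem~13]{G} refined their argument and obtained the bounds $n+2$ and $n+1$, respectively. He left open whether $n+2$ iterations are ever needed \cite[Remark~2]{G}. Linear bounds for related problems appear in \cite{BMZ,BS}, and under different hypotheses on the matrix in \cite{RR}. Polynomially solvable classes of AVE~\eqref{eq:ave} are also studied in \cite{ZH}.

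The proofs in \cite{T,G} follow the sign pattern of the iterates and wait for a stopping criterion to apply. We look instead at one scalar equation at a time, and find that it can fail only when its own variable becomes positive. A single inequality shows that the iterates exist, that they increase, and where they fail to solve \eqref{eq:ave}. The result is a two-paragraph proof of the theorem of \cite{T}, with a better bound. It also answers Guo's question: $n+1$ iterations always suffice.

Section~\ref{sec:pre} states the assumptions and the algorithm. Section~\ref{sec:main} contains the proof and compares it with earlier ones. Section~\ref{sec:ex} shows that $n+1$ cannot be lowered, and Section~\ref{sec:con} concludes.

\medskip
\textbf{Notation.} Inequalities between vectors or matrices are entrywise, and $x>0$ means that every entry of $x$ is positive. We write $I$ for the identity matrix, $e$ for the vector of ones and $\mathcal{N}(X)$ for the null space of $X$. The diagonal matrix $\D(x)$ has entries $\sign(x_i)\in\{-1,0,1\}$, with $\sign(0)=0$. Thus $\D(y)x\le |x|=\D(x)x$ for all $x,y\in\mathbb{R}^n$.

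\section{Preliminaries}\label{sec:pre}

As in \cite{T}, an \emph{$M$-matrix} is a nonsingular matrix with nonpositive off-diagonal entries and a nonnegative inverse. We need one textbook fact \cite{BP}, which the earlier proofs also use. Its proof is included so that nothing below depends on a quoted result.

\begin{Lemma}\label{lem:M}
If $M$ is an $M$-matrix and $E\ge0$ is diagonal, then $M+E$ is an $M$-matrix.
\end{Lemma}

\begin{proof}
Suppose $(M+E)z\ge0$ and put $y=\min\{z,0\}$. If $z_i\ge0$, then $(My)_i=\sum_{j\ne i}M_{ij}y_j\ge0$. If $z_i<0$, then $y_i=z_i$ and $y\le z$ give $(My)_i\ge(Mz)_i\ge-E_{ii}z_i\ge0$. So $My\ge0$, whence $y\ge0$, that is, $z\ge0$. Applied to $\pm z$ with $(M+E)z=0$, this shows that $M+E$ is nonsingular. Applied to the columns of the inverse, it shows that the inverse is nonnegative.
\end{proof}

The two assumptions of \cite{T} are the following.
\begin{itemize}
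\item[(A1)] $A-I$ is an $M$-matrix.
\item[(A2)] $\mathcal{N}(A^\top-I)$ is spanned by a vector $v>0$, and $A-I+E$ is an $M$-matrix for every nonzero diagonal matrix $E\ge0$.
\end{itemize}
Taking $E=I-\D(x)$ in Lemma~\ref{lem:M} or in (A2), we see that
\begin{equation}\label{eq:M}
A-\D(x)\text{ is an $M$-matrix, unless (A2) holds and }\D(x)=I.
\end{equation}

\begin{Algorithm}[GNM, \cite{M09}]
Choose $x^0\in\mathbb{R}^n$. For $k=0,1,2,\dots$, put $D_k=\D(x^k)$ and obtain $x^{k+1}$ from
\begin{equation}\label{eq:gnm}
(A-D_k)x^{k+1}=b.
\end{equation}
\end{Algorithm}

We say that GNM \emph{terminates in at most $m$ iterations} if $x^k$ solves AVE~\eqref{eq:ave} for some $k\le m$. Such an $x^k$ satisfies \eqref{eq:gnm} in place of $x^{k+1}$, so a well-defined iteration is constant from then on.

\section{Main Results}\label{sec:main}

The next theorem has exactly the hypotheses of \cite[Theorem~3.1]{T}. It contains that result, since $n+2\le 2n+2$.

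\begin{Theorem}\label{thm:main}
Suppose that {\rm(A1)} holds, or that {\rm(A2)} holds with $v^\top b<0$ and $\D(x^0)\ne I$. Then GNM is well defined, and each of the $n$ equations in \eqref{eq:ave} is violated by at most one of $x^2,x^3,\dots$. In particular, GNM terminates in at most $n+2$ iterations.
\end{Theorem}

\begin{proof}
By \eqref{eq:M}, $x^1$ exists. Whenever $x^k$ exists and $k\ge1$,
\begin{equation}\label{eq:key}
(A-D_k)x^k=Ax^k-|x^k|\;\le\;Ax^k-D_{k-1}x^k=b.
\end{equation}
Under (A2) this excludes $D_k=I$, for multiplying by $v^\top$ would give $0\le v^\top b$. So in both cases $(A-D_k)^{-1}\ge0$ by \eqref{eq:M}. Hence $x^{k+1}$ exists, and multiplying \eqref{eq:key} by this inverse gives $x^k\le x^{k+1}$.

Let $k\ge2$. By \eqref{eq:key}, $x^k$ satisfies the $i$th equation if $x_i^k$ is zero or has the sign of $x_i^{k-1}$. As $x_i^{k-1}\le x_i^k$, the only other possibility is
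\begin{equation}\label{eq:cross}
x_i^{k-1}\le0<x_i^k,
\end{equation}
and a nondecreasing sequence does this at most once. The $n$ equations therefore rule out at most $n$ of the $n+1$ vectors $x^2,\dots,x^{n+2}$.
\end{proof}

\begin{Remark}\label{rem:compare}
The proof in \cite{T} has four parts:
\begin{itemize}
\item[(i)] a separate recursive lemma showing that GNM is well defined;
\item[(ii)] an identity linking consecutive iterates, with a three-case sign analysis, to obtain monotonicity;
\item[(iii)] the stopping criterion of \cite{M09}, whose proof must be revisited because it is stated for $\|A^{-1}\|<1$;
\item[(iv)] a count of the possible changes in the chain $D_1\le D_2\le\cdots$.
\end{itemize}
Guo \cite{G} imports (i) and (ii) and refines (iii) and (iv). In the proof above, (i) and (ii) are both read off from \eqref{eq:key}. Parts (iii) and (iv) are replaced by a fact about one sequence of real numbers, and the chain of sign matrices is not needed.
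\end{Remark}

\begin{Remark}
The monotonicity of the iterates is not new, and it underlies all of these proofs. Inequality \eqref{eq:key} is the classical one-sided residual estimate for Newton's method on convex or concave maps \cite[Section~13.3]{OR}. It is used for policy iteration in \cite{BMZ} and for piecewise linear systems in \cite[proof of Theorem~3]{BBFN}. Testing against $v$ comes from \cite{BC,T}. That a component landing on zero does no harm was noticed in \cite[Lemma~5]{BS} and \cite[Proposition~7]{G}. What we add is the use of \eqref{eq:key} for every step of the argument, the equation-by-equation count, and the following consequence.
\end{Remark}

\begin{Theorem}\label{thm:sharp}
Under the hypotheses of Theorem~\ref{thm:main}, GNM terminates in at most $n+1$ iterations.
\end{Theorem}

\begin{proof}
Otherwise each of $x^2,\dots,x^{n+1}$ violates an equation, and these $n$ equations are distinct. By \eqref{eq:cross} and monotonicity, $x^1\le0<x^{n+1}$. Thus $D_{n+1}=I$, which was excluded under (A2). Under (A1), inequality \eqref{eq:key} and $(I-D_0)x^1\le0$ give
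\[
(A-I)x^{n+1}\le b=(A-D_0)x^1\le(A-I)x^1 .
\]
Since $(A-I)^{-1}\ge0$, we get $x^{n+1}\le x^1$, a contradiction.
\end{proof}

Under (A2) this is Guo's bound. Under (A1) it shows that the run of $n+2$ iterations contemplated in \cite[Remark~2]{G} never occurs.

We also recover the unique solvability result \cite[Theorem~3.2]{T}, using the symmetric argument of \cite[Theorem~3]{BBFN}.

\begin{Corollary}\label{cor:unique}
If {\rm(A1)} holds, or {\rm(A2)} holds with $v^\top b<0$, then AVE~\eqref{eq:ave} has exactly one solution.
\end{Corollary}

\begin{proof}
Theorem~\ref{thm:main} with $x^0=0$ provides a solution. Let $x$ and $y$ be solutions. Under (A2) we have $\D(x)\ne I$, since otherwise $v^\top b=v^\top(A-I)x=0$. Now
\[
[A-\D(x)]y\ge Ay-|y|=b=[A-\D(x)]x,
\]
so $y\ge x$ by \eqref{eq:M}. By symmetry, $x=y$.
\end{proof}

\begin{Remark}
Theorems~\ref{thm:main} and~\ref{thm:sharp} remain true under (A2) when $v^\top b=0$. The sign of $v^\top b$ served only to exclude $D_k=I$. If $D_k=I$ and $D_{k-1}\ne I$, then some row of \eqref{eq:key} is strict, and multiplying by $v^\top$ gives $0<v^\top b$. This recovers the iteration bound in \cite[Theorem~15]{G}.
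\end{Remark}

\section{Numerical Examples}\label{sec:ex}

Two families show that Theorem~\ref{thm:sharp} is best possible for every $n\ge1$. All values are exact.

\begin{Example}[Assumption (A1)]\label{ex1}
Let $S$ have ones on the first subdiagonal and zeros elsewhere, and take
\[
A=2I-2S,\qquad b=(1,-1,\dots,-1)^\top,\qquad x^0=-e.
\]
Then $(A-I)^{-1}=\sum_{j=0}^{n-1}(2S)^j\ge0$, so (A1) holds. The solution is $e$. The Newton system reads
\[
(2-\sign x_1^{k-1})\,x_1^k=1,\qquad (2-\sign x_i^{k-1})\,x_i^k=2x_{i-1}^k-1\quad(2\le i\le n).
\]
Induction on $k=1,\dots,n$ gives $x_i^k=1$ for $i<k$, $x_k^k=1/3$, and $x_i^k<0$ for $i>k$. Hence the first iterate that solves AVE~\eqref{eq:ave} is $x^{n+1}$. Table~\ref{tab} lists the case $n=3$.
\end{Example}

\begin{table}[ht]
\centering
\caption{The iterates of Example~\ref{ex1} for $n=3$.}\label{tab}
\begin{tabular}{ccc}
\toprule
$k$ & $(x^k)^\top$ & violated equation\\
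\midrule
1 & $(1/3,\,-1/9,\,-11/27)$ & 1\\
2 & $(1,\,1/3,\,-1/9)$ & 2\\
3 & $(1,\,1,\,1/3)$ & 3\\
4 & $(1,\,1,\,1)$ & none\\
\bottomrule
\end{tabular}
\end{table}

\begin{Example}[Assumption (A2)]
Let $P$ be the cyclic shift, $(Pz)_i=z_{i-1}$ with $z_0=z_n$, and take
\[
A=2I-P,\quad x^*=(2^{-1},\dots,2^{1-n},-1)^\top,\quad b=Ax^*-|x^*|,\quad x^0=(1,\dots,1,0)^\top.
\]
The null space of $A^\top-I$ is spanned by $v=e$, and $v^\top b=-2$. For a nonzero diagonal $E\ge0$, the matrix $Q=(I+E)^{-1}P\ge0$ satisfies $Q^n=I/\det(I+E)$ with $\det(I+E)>1$. Hence $(A-I+E)^{-1}=\sum_{j\ge0}Q^j(I+E)^{-1}\ge0$. So (A2) holds, and $x^*$ is the only solution by Corollary~\ref{cor:unique}.

Substitution gives $x^1=x^*-e<0$. Let $1\le k<n$ and suppose that $x_i^k<0$ for all $i\ge k$. The error $z=x^*-x^{k+1}$ satisfies $(A-D_k)z=|x^*|-D_kx^*\ge0$. Therefore $z\ge0$ and
\[
3z_i=z_{i-1}+2^{1-i}\qquad(k\le i<n).
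\]
This gives $z_k>2^{-k-1}$, and then successively $z_i>2^{-i}=x_i^*$ for $k<i<n$. Also $x_n^{k+1}\le x_n^*<0$. Thus $x^{k+1}\ne x^*$, and $x_i^{k+1}<0$ for all $i\ge k+1$. By induction none of $x^1,\dots,x^n$ equals $x^*$, so GNM needs $n+1$ iterations.
\end{Example}

\section{Conclusions}\label{sec:con}

Under the assumptions of \cite{T}, finite termination of GNM follows from the single inequality \eqref{eq:key}: the iterates increase, and from the second iterate on an equation can fail only at the step where its variable becomes positive. The same argument gives the exact worst-case number of iterations, which is $n+1$ under each assumption.

\end{document}
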